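# A Characterization of Constraint Sets on Which the Primal Iterates of the Alternating Direction Method of Multipliers Converge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mota, Xavier, Aguiar and Püschel proved that the primal iterates of the Alternating Direction Method of Multipliers (ADMM) converge when the costs are real-valued and convex, the matrices have full column-rank, and the constraint sets are polyhedral. We ask which other constraint sets guarantee this when the solution set is bounded. We answer completely for Cartesian products, in any dimension, and for all closed convex sets in $\mathbb R^3$. A product guarantees convergence if and only if it is locally polyhedral. In $\mathbb R^3$, the answer depends on whether the set tapers along its boundary segments. For example, ADMM can oscillate forever on a circular cylinder, for every penalty and every starting point. It always converges on a truncated circular cone, even if no Lagrange multiplier exists.

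## 1 Introduction

ADMM goes back to [7, 9] and is now a standard tool for problems whose variables split into blocks; see [3] for a survey. It addresses

$$
\begin{array}{ll}\text{minimize}& f(x)+g(y)\\ \text{subject to}& x\in X,\ y\in Y,\quad Ax+By=c,\end{array}\tag{1}
$$

where $f,g$ are convex and $X\subset\mathbb R^{n_1}$, $Y\subset\mathbb R^{n_2}$ are closed and convex. Given $\rho>0$, let

$$L_\rho(x,y;\lambda)=f(x)+g(y)+\langle\lambda,Ax+By-c\rangle+\tfrac\rho2\|Ax+By-c\|^2 .$$

Starting from $(y^0,\lambda^0)$, the method computes

$$
\begin{aligned}
x^{k+1}&=\arg\min_{x\in X}L_\rho(x,y^k;\lambda^k),\\
y^{k+1}&=\arg\min_{y\in Y}L_\rho(x^{k+1},y;\lambda^k),\\
\lambda^{k+1}&=\lambda^k+\rho(Ax^{k+1}+By^{k+1}-c).
\end{aligned}\tag{2}
$$

Most convergence theorems for (2) assume that a Lagrange multiplier exists. The theorem of Mota et al. [12] places its hypothesis on the sets instead. If $X$ and $Y$ are polyhedral, then $(x^k,y^k,\lambda^k)$ converges for every solvable problem with real-valued costs and full column-rank matrices. This suggests a question about the sets themselves: which of them give such a guarantee?

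For the dual iterates the answer is essentially classical, since only locally polyhedral sets always supply a multiplier (see Lemma 1). But $(x^k,y^k)$ may converge while $\lambda^k$ escapes to infinity, so the primal question is different.

Call an instance of (1) *admissible* if:

- $f$ and $g$ are real-valued and convex;
- $Y$ is polyhedral;
- $A$ and $B$ have full column-rank;
- the solution set is nonempty and bounded.

The last condition rules out duality gaps, and it follows from feasibility when $X$ is bounded. The subproblems in (2) are strongly convex, so the iterates are well defined.

Call $X$ *safe* if $(x^k,y^k)$ converges for every admissible instance with this $X$, every $\rho$, and every starting point. We will see that the limit is then a solution. Safety is invariant under affine changes of coordinates, which can be absorbed into the data.

We determine the safe Cartesian products, which are the constraint sets of distributed optimization, and the safe subsets of $\mathbb R^3$, the lowest dimension in which unsafe sets exist. We also settle the second-order and semidefinite cones. We do not have a criterion for arbitrary sets in dimension four or more.

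## 2 Proof of the Characterization

Let $N_X(a)$ be the normal cone of $X$ at $a$, and let $K_a=\{\tau(x-a):\tau\ge0,\ x\in X\}$ be the cone of feasible directions. The set $X$ is *polyhedral at $a$* if it agrees with a polyhedron near $a$ or, equivalently, if $K_a$ is polyhedral. It is *locally polyhedral* if this holds at each of its points. A compact locally polyhedral set is a polytope.

Let $I\subset X$ be an open segment with direction $e$, lying on the line $\ell$. The cone $K_a$ is the same for all $a\in I$. We denote it by $K$, and note that $\pm e\in K$. A *curved direction* along $I$ is a vector $w\in\overline K\setminus K$. Given such a $w$, consider the pairs $(x,\nu)$ with

$$x\in X,\qquad \nu\in N_X(x),\qquad\langle\nu,w\rangle=1.\tag{3}$$

- A point $a\in I$ is *cylindrical* for $w$ if some sequence of pairs (3) satisfies $x_j\to a$ and $\langle\nu_j,e\rangle=o(\operatorname{dist}(x_j,\ell))$.
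- The set $X$ *tapers* at $a\in I$ for $w$ if, after possibly replacing $e$ by $-e$, there is $\kappa>0$ such that $\langle\nu,e\rangle\ge\kappa\operatorname{dist}(x,\ell)$ for all pairs (3) with $x$ near $a$.

**Theorem 1 (Safe sets).** Assume that $X\subset\mathbb R^{n_1}$ is nonempty, closed and convex. Then:

1. If $X=X_1\times X_2$ and each factor has more than one point, $X$ is safe if and only if it is locally polyhedral.
2. If $n_1=3$, $X$ is unsafe if and only if some open segment in $X$ has two distinct points that are cylindrical for the same curved direction.
3. If $X$ is unsafe in claim 1 or 2, there is an admissible instance, with $f=0$, $g$ Lipschitz and $Y=\mathbb R^{n_1-1}$, on which $\{x^k\}$ fails to converge for every $\rho$ and every starting point.
4. $X$ is safe if it is polyhedral at every non-extreme point, in particular if it is strictly convex or has dimension at most two. Every second-order cone is safe. The cone of positive semidefinite $r\times r$ matrices is safe if and only if $r\le2$.

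Claim 1 is a converse to the theorem of [12]. Any closed convex set that is not locally polyhedral becomes unsafe once a single scalar variable is appended. Claim 2 shows that safety is not determined by the facial structure. A solid circular cylinder is unsafe, because $\langle\nu,e\rangle=0$ near its open rulings. A truncated circular cone is safe, because it tapers along its rulings, as the computation for claim 4 shows.

The closest earlier work is by Ryu, Liu and Yin [13]. Under strong duality, and without a multiplier, they show that the residuals vanish and that the costs reach the optimal value in the mean and in the limit inferior. They identify the limit of the primal iterates if there is one. Theorem 1 concerns whether there is one. Our oscillating costs are in the spirit of the ill-behaved central paths of [8, 2], although here the constraint set is prescribed and arbitrary. A converse of the same kind as claim 1, for continuity of convex functions, is in [6].

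We first record a consequence of Mirkil's theorem [11] (see also [10]): a closed convex cone in $\mathbb R^n$ is polyhedral if all its linear images in $\mathbb R^2$ are closed.

**Lemma 1.** Let $X$ be a closed convex set that contains $0$ and is not polyhedral at $0$. There are linearly independent linear functionals $s,t$ such that $s\ge0$ on $X$, $t\le0$ on $X\cap\{s=0\}$, and, for every $\Lambda$, the functional $\Lambda s-t$ is negative at points of $X$ arbitrarily near $0$.

**Proof.** It suffices to obtain these properties for the cone $K=K_0$.

If $\overline K$ is not polyhedral, one of its planar images is not closed. The corresponding image of $K$ is then not closed either, so it misses a boundary ray of its closure. Choose planar coordinates in which this ray is $\{s=0,\ t>0\}$ and the image lies in $\{s\ge0\}$.

If $\overline K$ is polyhedral, pick $w\in\overline K\setminus K$ and let $\Phi$ be the face of $\overline K$ with $w$ in its relative interior. This face is proper, so it is exposed by some $s\ne0$ that is nonnegative on $\overline K$. The convex cone $K\cap\Phi$ is not dense in $\Phi$, since otherwise it would contain $w$. By separation, some $t$ is nonpositive on $K\cap\Phi$ and positive somewhere on $\Phi$. $\square$

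**Proof of Theorem 1.** We deduce the theorem from three statements, which are proved afterwards. In an admissible instance, the rank condition makes each of $x,y$ determine the other on the feasible set. Let $S$ be the set of $x$-components of the solutions.

**(S1)** In an admissible instance, $\{(x^k,y^k)\}$ is bounded, its successive differences tend to zero, and its limit points solve (1).

**(S2)** In an admissible instance, suppose that $S$ is a segment with relative interior $I$, that $\overline K$ is polyhedral, and that for each curved direction $X$ tapers at a dense set of points of $I$. Then $(x^k,y^k)$ converges.

For the third statement, write $x=(\xi,s)\in\mathbb R^{n_1-1}\times\mathbb R$ and suppose that $s\ge0$ on $X$. Let $\varphi$ be a convex, Lipschitz, coercive function of $\xi$ whose minimum over $\{\xi:(\xi,0)\in X\}$ is $0$, attained on a set $Z$. Call $a\in Z$ a *penalty limit* if there are $(\xi_j,s_j)\in X$ and $\Lambda_j\to\infty$ with

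$$
\xi_j\to a,\qquad\varphi(\xi_j)<0,\qquad
\varphi(\xi_j)+\Lambda_js_j\le\inf_{(\xi,s)\in X}\{\varphi(\xi)+\Lambda_js\}+o(|\varphi(\xi_j)|).\tag{4}
$$

**(S3)** If there are two distinct penalty limits, then an instance as in claim 3 exists.

We begin with two easy cases. If the solution is unique, (S1) gives convergence. If a multiplier exists, convergence follows from [12], whose proof uses polyhedrality only to produce one (see also [4]). A multiplier exists whenever $X$ is polyhedral at some point of $S$, since we may replace $X$ by a polyhedron that agrees with it near that point. Hence convergence can fail only if

$$S\text{ has more than one point, and }X\text{ is polyhedral at no point of }S.\tag{5}$$

**Proof of claims 1 and 3 for products.** By (5), locally polyhedral sets are safe. Otherwise, we may assume that $X_1$ contains $0$ and is not polyhedral there. Take $s,t$ from Lemma 1 and choose coordinates $(u,s)$ for $X_1$ with $u_1=t$. Let $b_0\ne b_1$ be points of $X_2$, let $U$ be the closed unit ball, and set

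$$\varphi(u,b)=-u_1+2\operatorname{dist}(u,U)+\operatorname{dist}(b,[b_0,b_1]).$$

This function meets the requirements stated before (4).

For $\Lambda>0$, let $(u_\Lambda,s_\Lambda)$ minimize $-u_1+2\operatorname{dist}(u,U)+\Lambda s$ over $X_1$. The minimum is negative by Lemma 1. Thus $u_\Lambda$ stays bounded and $s_\Lambda\to0$ as $\Lambda\to\infty$. Let $\bar u$ be a limit point of $u_\Lambda$. For both $i=0$ and $i=1$, the point $(u_\Lambda,b_i,s_\Lambda)$ minimizes $\varphi+\Lambda s$ over $X$. So $(\bar u,b_0)$ and $(\bar u,b_1)$ are penalty limits, and (S3) applies.

**Proof of claims 2 and 3 in $\mathbb R^3$.** Let $w$ be a curved direction along $I$. The cone $K$ is the sum of $\mathbb Re$ and a planar convex cone. That planar cone is not closed, so it has interior. Choose coordinates $(\alpha,t,s)$, with origin in $I$, whose basis consists of $e$, $w$ and an interior vector of $K$. Then $s\ge0$ on $X$. Also $t\le0$ on $X\cap\{s=0\}$, because $w\notin K$.

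Near each point of $I$, the set $X$ is the epigraph $s\ge\psi(\alpha,t)$ of a finite convex function. Here $\psi\ge0$, $\psi(\alpha,0)=0$, and $\psi(\alpha,t)>0$ for $t>0$. Let $(p,q)\in\partial\psi(\alpha,t)$. Convexity gives $q>0$ if $t>0$ and $q\le0$ if $t<0$. If $t=0$, then $q\le0$ because $w\in\overline K$. Near $I$, the pairs (3) are therefore exactly

$$x=(\alpha,t,\psi(\alpha,t)),\quad t>0,\qquad\nu=(p/q,\,1,\,-1/q),\quad(p,q)\in\partial\psi(\alpha,t),$$

with $\nu$ written in dual coordinates. For these pairs, $\operatorname{dist}(x,\ell)$ is comparable to $t$.

If $a\in I$ is not cylindrical, there is $\kappa>0$ with $|p|/q\ge\kappa t$ for all subgradients on a half-neighborhood $\{t>0\}$ of $a$. Subdifferentials are convex and vary upper semicontinuously, and the half-neighborhood is connected. Hence $p$ has constant sign on it. Thus *$X$ tapers at every point of $I$ that is not cylindrical.*

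Suppose no segment has two cylindrical points for the same curved direction, and consider an instance satisfying (5). A convex cone in $\mathbb R^3$ that contains a plane is polyhedral, so $S$ must be a segment. The cone $\overline K$ is the sum of a line and a closed planar cone, hence polyhedral. By (S2), the iterates converge.

Conversely, let $a_0\ne a_1$ in $I$ be cylindrical for $w$. Let $U$ be a closed disc in the $(\alpha,t)$-plane with both points in its interior, and put

$$\varphi(\alpha,t)=-t+2\operatorname{dist}((\alpha,t),U).$$

Take pairs witnessing that $a_i$ is cylindrical, and set $\Lambda_j=1/q_j$ and $\varepsilon_j=p_j/q_j=o(t_j)$. Upper semicontinuity gives $q_j\to0$, so $\Lambda_j\to\infty$. Since $\nu_j$ is normal to $X$,

$$-t+\Lambda_js\ \ge\ -t_j+\Lambda_js_j+\varepsilon_j(\alpha-\alpha_j)\qquad\text{on }X.$$

For large $j$ we have $\varphi(\alpha_j,t_j)=-t_j$, and $\varepsilon_j(\alpha-\alpha_j)+2\operatorname{dist}((\alpha,t),U)\ge-O(|\varepsilon_j|)$ uniformly in $(\alpha,t)$. This gives (4) at both $a_0$ and $a_1$, and (S3) applies.

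**Proof of claim 4.** Under (5), $S$ contains a non-extreme point of $X$, which proves the first assertion. For a strictly convex set, such a point is interior. In dimension at most two, its cone $K_a$ is the sum of a line and a cone of dimension at most one, hence polyhedral.

Let $X=\{(x_0,x'):\|x'\|\le x_0\}$. Under (5), $S$ is a segment on a boundary ray, with direction $e=(1,\theta_0)$, and $\overline K$ is a half-space. Near a point of $I$, the pairs (3) have the form $x=x_0(1,\theta)$, $\nu=\sigma(-1,\theta)$, with $\|\theta\|=1$ and $\sigma>0$. From $w\in\overline K$ we get $1=\langle\nu,w\rangle\le\sigma\|\theta-\theta_0\|\,\|w\|$. Therefore

$$\langle\nu,-e\rangle=\frac\sigma2\|\theta-\theta_0\|^2\ge\frac{\|\theta-\theta_0\|}{2\|w\|}\ge\frac{\operatorname{dist}(x,\ell)}{2x_0\|w\|}.$$

So $X$ tapers at every point of $I$, and (S2) applies. This also covers the semidefinite cone of order two, which is linearly isomorphic to a second-order cone. The cone of order one is polyhedral.

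Let $X$ be the semidefinite cone of order $r\ge3$, and let $P$ set the off-diagonal entries of the last row and column to zero. Then $P(X)\subset X$, and $P(X)$ is the product of a half-line and the semidefinite cone of order $r-1$. Take the instance of claim 3 for $P(X)$, and pose it on $X$ with the constraints $APx+By=c$ and $x-Px=0$. This instance is admissible. Start the multiplier of the second constraint at zero. The $x$-update then minimizes a function of $Px$ plus $\frac\rho2\|x-Px\|^2$, so its solution satisfies $x=Px$. By induction, the nonconvergent sequence is reproduced.

**Notation for (S1)–(S3).** Dividing $f,g,\lambda$ by $\rho$, we assume $\rho=1$. Translating the variables, we assume $c=0$. Let $F$ and $G$ equal $f$ and $g$ on $X$ and $Y$, and $+\infty$ elsewhere. For $k\ge1$, put

$$d^k=Ax^{k+1}+By^k,\qquad\mu^k=\lambda^k+d^k,\qquad z^k=\lambda^k-By^k,\qquad P_k=f(x^{k+1})+g(y^k).$$

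Then (2) gives

$$-A^\top\mu^k\in\partial F(x^{k+1}),\qquad-B^\top\lambda^k\in\partial G(y^k),\qquad z^{k+1}=\lambda^k+Ax^{k+1}=z^k+d^k.\tag{6}$$

Adding the two subgradient inequalities, we obtain, for all $(x,y)\in X\times Y$,

$$P_k+\langle d^k,z^{k+1}-Ax\rangle\le f(x)+g(y)+\langle\lambda^k,Ax+By\rangle.\tag{7}$$

Monotonicity of $\partial F$ and $\partial G$ gives $\langle d^j-d^k,z^{j+1}-z^{k+1}\rangle\le0$, that is,

$$\|z^{j+1}-z^{k+1}\|^2+\|d^j-d^k\|^2\le\|z^j-z^k\|^2.\tag{8}$$

These are the usual Douglas–Rachford inequalities; compare [5] and [13, Lemma 4]. By (8), $\|d^k\|$ is nonincreasing. Monotonicity of $\partial G$ also gives $\|B(y^{k+1}-y^k)\|\le\|d^k\|$. Below, $C$ denotes constants that may depend on the instance and the run.

**Proof of (S1).** Place a solution at the origin, and normalize $f(0)=g(0)=0$. Let $R$ exceed the norm of every solution. The cost is positive at feasible points of norm $R$. By compactness and then convexity, there are $M_0,\kappa>0$ with

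$$f(x)+g(y)+M_0\|Ax+By\|\ge\kappa\|(x,y)\|\qquad\text{for }(x,y)\in X\times Y,\ \|(x,y)\|\ge R.\tag{9}$$

Using compactness inside the ball as well, for each $\varepsilon>0$ there is $M$ with $f(x)+g(y)+M\|Ax+By\|\ge-\varepsilon$ on $X\times Y$.

Put $Q_k=P_k+\langle d^k,z^{k+1}\rangle$. Inequality (7) at the origin says that $Q_k\le0$. Hence

$$\|z^{k+1}\|^2-\|z^k\|^2\le-2P_k\le2\varepsilon+2M\|d^k\|,\tag{10}$$

and $\|z^k\|=O(\sqrt k)$. Let $\delta=\lim\|d^k\|$; we show $\delta=0$ by an argument in the spirit of [1]. By (8), $d^{k+i}-d^k\to0$ for each fixed $i$. Thus, for every $m$,

$$m\delta=\lim_k\|z^{k+m}-z^k\|\le\|z^{1+m}-z^1\|=O(\sqrt m).$$

So $d^k\to0$, and (10) now gives $\|z^k\|=o(\sqrt k)$.

Next we show that $\theta_N=\sqrt N\|d^N\|$ is bounded. For $N\le k\le3N$ we have $\|d^k\|\|z^{k+1}\|\le\varepsilon_N\theta_N$, where $\varepsilon_N\to0$. For these $k$, it follows that $-C\le P_k\le\varepsilon_N\theta_N$. With (9), this yields

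$$|Q_k|+\|(x^{k+1},y^k)\|\le C(1+\varepsilon_N\theta_N).$$

Inequality (7) at the point $(x^{j+1},y^j)$ reads

$$\langle d^j,z^{j+1}-z^{k+1}\rangle\le Q_j-Q_k+\langle d^k,Ax^{j+1}\rangle-\langle d^j,Ax^{k+1}\rangle.$$

Let $m=\lceil\sqrt N\rceil$, $i\le m$ and $N\le k<2N$. Summing over $j=k+1,\dots,k+i$ gives

$$\|z^{k+1+i}-z^{k+1}\|^2\le2\sum_{l=1}^i(Q_{k+l}-Q_k)+C(1+\varepsilon_N\theta_N)\theta_N.$$

Average this over $k$. The left side is nonincreasing in $k$. The sums on the right telescope, leaving $O(m^2)=O(N)$ terms. Therefore

$$\|z^{2N+i}-z^{2N}\|^2\le E_N:=C(1+\varepsilon_N\theta_N)(1+\theta_N).$$

By (8), $\sum_{k\ge2N}\|d^{k+i}-d^k\|^2\le E_N$, and $\|z^{k+m}-z^k\|^2\le E_N$ for $k\ge2N$. Now write

$$d^k=\frac{z^{k+m}-z^k}m-\frac1m\sum_{i=0}^{m-1}(d^{k+i}-d^k),$$

take squared norms, and sum over $2N\le k<3N$. We get $N\|d^{3N}\|^2\le4E_N$, so $\theta_{3N}^2\le\frac12\theta_N^2+C$ for large $N$. Thus $\theta_N$ is bounded along the powers of $3$, and hence everywhere, since $\|d^k\|$ is nonincreasing.

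Consequently $\|d^k\|\|z^{k+1}\|\to0$ and $\limsup P_k\le0$. By (9), the sequence $(x^{k+1},y^k)$ is bounded, and its limit points are feasible and optimal. Finally, $\|B(y^{k+1}-y^k)\|\le\|d^k\|\to0$, and the rank condition shows that the successive differences of $y^k$ and $x^k$ vanish.

**Proof of (S2).** Suppose that the sequence does not converge, so that no multiplier exists. Let $(e,e')$ be the direction of the solution segment, so $Ae+Be'=0$. Both $f$ and $g$ are affine along this segment. Hence $\partial f$, $\partial g$, $N_X$ and $N_Y$ are constant on its relative interior. With these constant values, the set

$$\partial f\times\partial g\ +\ N_X\times N_Y\ +\ \{(A^\top\lambda,B^\top\lambda):\lambda\text{ arbitrary}\}$$

does not contain $0$. It is closed, being the sum of a compact set and a polyhedral cone. Strict separation gives $w\in\overline K$, a feasible direction $w'$ of $Y$, and $\eta>0$ with

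$$Aw+Bw'=0,\qquad\langle u,w\rangle+\langle v,w'\rangle\le-2\eta\quad\text{for all }u\in\partial f,\ v\in\partial g.\tag{11}$$

There is no feasible descent direction at a solution, so $w$ is curved.

By (S1), the limit points of $x^k$ fill a nondegenerate subsegment of $S$. In its relative interior, choose a point $a$ at which $X$ tapers for $w$, and orient $e$ accordingly. Place the origin in the relative interior of the solution segment so that $a=he$ with $h>0$. Decompose

$$x^{k+1}=\alpha_ke+p^k,\qquad p^k\perp e,\qquad t_k=\|p^k\|.$$

By (S1), $t_k\to0$, $y^k-\alpha_ke'\to0$ and $\alpha_{k+1}-\alpha_k\to0$.

Fix a small $\delta\in(0,h)$, and call $k$ *central* if $|\alpha_k-h|\le\delta$. The estimates below concern central $k\to\infty$. Using (6), write

$$-A^\top\mu^k=u^k+\nu^k,\qquad-B^\top\lambda^k=v^k+\omega^k,$$

where $u^k\in\partial f(x^{k+1})$, $\nu^k\in N_X(x^{k+1})$, $v^k\in\partial g(y^k)$ and $\omega^k\in N_Y(y^k)$. The vectors $u^k$ and $v^k$ approach $\partial f(0)$ and $\partial g(0)$. Since $Y$ is polyhedral, eventually $\omega^k\in N_Y(0)$. By (11), eventually

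$$\langle\nu^k,w\rangle=-\langle u^k,w\rangle-\langle v^k,w'\rangle-\langle\omega^k,w'\rangle-\langle d^k,Aw\rangle\ge\eta.$$

Tapering then gives

$$\langle\nu^k,e\rangle\ge\kappa\eta\,t_k.\tag{12}$$

The cost $f$ cannot offset this term. Let $\gamma=g'(0;e')=-f'(0;e)$, and let $\hat u^k$ be the point of $\partial f(0)$ nearest to $u^k$. Since $\delta$ is small, $\hat u^k$ is also a subgradient at $(\alpha_k\pm\delta)e$. Monotonicity of $\partial f$ gives

$$\delta\,|\langle u^k,e\rangle+\gamma|=\delta\,|\langle u^k-\hat u^k,e\rangle|\le\langle u^k-\hat u^k,p^k\rangle=o(t_k).\tag{13}$$

The Lyapunov function of [12] requires a multiplier of (1). We replace it by one that uses only the multipliers of the $y$-block:

$$\mathcal M=\{\lambda:-B^\top\lambda\in\partial G(0)\},\qquad W_k=\operatorname{dist}(z^k,\mathcal M)^2.$$

Since $B^\top$ is onto, $\mathcal M$ is nonempty and $\operatorname{dist}(\lambda^k,\mathcal M)\to0$. The set $\mathcal M$ lies in the hyperplane $\langle\lambda,Ae\rangle=\gamma$, and $z^k=\lambda^k+\alpha_kAe+o(1)$. Hence the projection $\hat\lambda^k$ of $z^k$ onto $\mathcal M$ satisfies $\hat\lambda^k-\lambda^k\to0$, and

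$$W_k=\alpha_k^2\|Ae\|^2+o(1).\tag{14}$$

By (6),

$$\tfrac12(W_{k+1}-W_k)\le\langle d^k,z^{k+1}-\hat\lambda^k\rangle=\langle\mu^k-\hat\lambda^k,Ax^{k+1}\rangle+\langle\lambda^k-\hat\lambda^k,By^k\rangle.$$

The last term is nonpositive by monotonicity of $\partial G$. Since $\mu^k-\hat\lambda^k\to0$, the preceding term equals

$$-\alpha_k\bigl(\langle\nu^k,e\rangle+\langle u^k,e\rangle+\gamma\bigr)+o(t_k),$$

which is eventually nonpositive by (12) and (13). Thus $W_{k+1}\le W_k$ for all large central $k$.

However, $\alpha_k$ crosses $[h-\delta,h+\delta]$ upward infinitely often, with vanishing steps. By (14), $W_k$ increases over each late crossing. This contradiction proves (S2).

**Proof of (S3).** Let $a_0\ne a_1$ be penalty limits. By (4), we can choose successively points $x_j=(\xi_j,s_j)\in X$ and numbers $\Lambda_j\ge4^j$, for $j\ge1$, such that, with $\tau_j=-\varphi(\xi_j)>0$,

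$$
\|\xi_j-a_{j\bmod2}\|\le\tfrac1j,\qquad\tau_{j+1}\le4^{-j}\tau_j,\qquad
\varphi(\xi_j)+\Lambda_js_j\le\inf_X(\varphi+\Lambda_js)+4^{-j}\tau_j.\tag{15}
$$

The infimum is nonpositive, so $s_j\le2\cdot4^{-j}\tau_j$. Let $D$ be twice the diameter of $Z\cup\{\xi_j:j\ge1\}$, and define

$$g(y)=\sum_{j\ge1}2^{-j}\max\Bigl\{\varphi(y),\ \tau_j\Bigl(\frac{\|y-\xi_j\|}D-1\Bigr)\Bigr\}.$$

Take $f=0$, $Y=\mathbb R^{n_1-1}$, and the constraint $x=(y,0)$. The function $g$ is convex and Lipschitz, $g\ge\varphi$, and $g=0$ on $Z$. So the instance is admissible, with $S=Z\times\{0\}$ and optimal value $0$.

For $j\ge2$, put $m_j=\sum_{i<j}2^{-i}\in[\frac12,1)$. Separating the terms with $i<j$, $i=j$ and $i>j$ gives

$$
g(\xi_j)\le m_j\varphi(\xi_j)-2^{-j}\tau_j,\qquad
g(y)\ge m_j\varphi(y)+2^{-j}\tau_j\Bigl(\frac{\|y-\xi_j\|}D-1\Bigr)-\tau_{j+1}.\tag{16}
$$

Fix any run of (2). We claim that there is $C$ with the following property. For each large $\Lambda$, some average $(\bar\xi,\bar s)$ of iterates $x^k$, whose indices tend to infinity with $\Lambda$, satisfies

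$$g(\bar\xi)+\Lambda\bar s\le g(\xi_j)+(\Lambda+C)s_j\qquad\text{for all }j.\tag{17}$$

Multiplying $g$ by a positive constant affects neither this claim nor the argument below, so the normalization $\rho=1$ is harmless.

Write $x^k=(\xi^k,s^k)$ and $z^k=(\zeta^k,\beta^k)$, so that $\beta^k$ is also the last entry of $\lambda^k$. By (6) and (S1), $\zeta^k\in y^k+\partial g(y^k)$ is bounded. Also

$$\zeta^{k+1}-\zeta^k=\xi^{k+1}-y^k,\qquad\beta^{k+1}-\beta^k=s^{k+1}\ge0,$$

and $s^k\to0$. At the point $(x_j,\xi_j)$, inequality (7) becomes

$$g(y^k)+\langle d^k,z^{k+1}-x_j\rangle\le g(\xi_j)+\beta^ks_j.\tag{18}$$

If $\beta^k$ had a finite limit $\beta$, then (18) would give $0\le g(\xi_j)+\beta s_j$ for all $j$. This is false for large $j$, since $g(\xi_j)\le-\tau_j/2$ and $s_j=o(\tau_j)$. Hence $\beta^k\to\infty$.

For large $L$, let $k_0$ be the first index with $\beta^{k_0}\ge L$, and $k_1$ the first with $\beta^{k_1}\ge\beta^{k_0}+1$. Let $N=k_1-k_0$, and let $(\bar\xi,\bar s)$ and $\bar y$ be the averages of $x^{k+1}$ and $y^k$ over $k_0\le k<k_1$. Then

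$$N\bar s=\beta^{k_1}-\beta^{k_0}\in[1,2],\qquad\beta^{k_1}\le L+3,\qquad N\|\bar\xi-\bar y\|=\|\zeta^{k_1}-\zeta^{k_0}\|\le C.$$

As $g$ is convex and Lipschitz, $\sum_kg(y^k)\ge Ng(\bar\xi)-C$. As $\zeta^k$ and $x_j$ are bounded,

$$\sum_k\langle d^k,z^{k+1}-x_j\rangle\ge\tfrac12\|z^{k_1}-x_j\|^2-\tfrac12\|z^{k_0}-x_j\|^2\ge LN\bar s-C.$$

Sum (18), divide by $N$, and use $1/N\le\bar s$. We obtain

$$g(\bar\xi)+(L-C_1)\bar s\le g(\xi_j)+(L+3)s_j,$$

with $C_1$ independent of $L$ and $j$. Taking $L=\Lambda+C_1$ proves (17).

Now apply (17) with $\Lambda=m_j\Lambda_j$, and call the resulting average $(\bar\xi_j,\bar s_j)$. It belongs to $X$, so (15) and (16) give

$$2^{-j}\tau_j\frac{\|\bar\xi_j-\xi_j\|}D\le4^{-j}\tau_j+\tau_{j+1}+Cs_j\le(2+2C)\,4^{-j}\tau_j.$$

Thus $\bar\xi_j-\xi_j\to0$. Averages of arbitrarily late iterates approach both $a_0$ and $a_1$, so $\{x^k\}$ does not converge. The function $g$ was defined independently of $\rho$ and of the starting point. This proves (S3) and completes the proof of the theorem. $\square$
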